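\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}_g}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bq}{\mathbb{B}}
\DeclareMathOperator{\nrd}{nrd}

\title{Rigidity of Hyperbolic Surfaces under Absolute Perturbations of the Laplace-Beltrami Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability theorems for manifold neural networks model a change of the manifold by adding a bounded operator to its Laplacian. We ask which changes of a negatively curved surface can be written in this way. Equivalently, we ask what the spectrum determines when every eigenvalue carries a bounded error. We prove that two closed hyperbolic surfaces of genus $g$ are isospectral if the error bound is below the mean spacing $1/(g-1)$. Our main result is that almost every hyperbolic surface is determined up to isometry, among hyperbolic surfaces, however large the error bound is. This extends Wolpert's theorem to inexact spectra. We extend McKean's finiteness theorem and the deformation theorem of Guillemin and Kazhdan in the same way. Finally we exhibit two arithmetic surfaces that are not isospectral although their eigenvalue counting functions differ by a bounded amount.
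\end{abstract}

\section{Introduction}

Manifold neural networks (MNNs) alternate pointwise nonlinearities with filters that are functions of the Laplace-Beltrami operator $\Lap$. Wang, Ruiz and Ribeiro \cite{wrr} bound the change in the output of an MNN under an absolute perturbation $\Lap+\mathbf A$, where $\mathbf A$ is symmetric and its norm is at most the frequency difference threshold $\alpha$ of the filters. They propose this as a model for perturbations of the underlying manifold.

This raises a geometric question: \emph{when is one manifold an absolute perturbation of another?} The difference between the Laplacians of two distinct metrics is unbounded, but this does not settle the matter, because signals on the two manifolds can be identified in many ways. Weinstein \cite{weinstein} showed that, after a unitary identification, the Laplacian of a Zoll metric on $S^2$ is a bounded perturbation of the round one. The model therefore contains an infinite-dimensional family of deformations of the sphere. We show that negatively curved surfaces behave in the opposite way.

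We allow every unitary identification (Definition \ref{def:abs}). For hyperbolic surfaces, a perturbation smaller than one mean eigenvalue spacing cannot change the spectrum at all (Theorem \ref{thm:small}). A perturbation of any finite size can change the length spectrum only within finitely many quadratic extensions of the trace field (Theorem \ref{thm:fields}). From this we deduce that almost every hyperbolic surface is not an absolute perturbation of any other hyperbolic surface (Theorem \ref{thm:generic}). Every hyperbolic surface has finitely many such perturbations of a given size, and no nontrivial deformation in variable negative curvature fits the model (Theorem \ref{thm:finite}).

Related work begins with the case $\mathbf A=0$, where generic rigidity, finiteness and deformation rigidity are due to Wolpert \cite{wolpert}, McKean \cite{mckean}, and Guillemin and Kazhdan \cite{gk}. Isospectrality of hyperbolic surfaces is known to follow from equality of sufficiently many initial eigenvalues \cite{bc}, of all but finitely many eigenvalues \cite{br}, or of all but $o(\sqrt\lambda)$ of the eigenvalues below $\lambda$ \cite{kelmer}; see \cite{ps} for recent results on locally symmetric spaces. These results need eigenvalues that agree exactly, whereas we allow every eigenvalue to move. Two of our tools are borrowed from other problems. Recurrence of sums over closed geodesics is used to bound the Weyl remainder from below \cite{jpt}, and splitting fields are used to prove rational independence of lengths in \cite{pr}.

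Section \ref{sec:prelim} reviews absolute perturbations and trace formulas. Section \ref{sec:main} states the rigidity theorems, Section \ref{sec:example} gives the arithmetic example, and Section \ref{sec:concl} concludes. Proofs are in the appendices.

\section{Preliminary definitions}\label{sec:prelim}

\subsection{Surfaces and absolute perturbations}

All surfaces are smooth, closed, connected and oriented. Hyperbolic means of curvature $-1$. The eigenvalues of $\Lap$ on $\M$ are $0=\lambda_0<\lambda_1\le\cdots$, and $N(\lambda)$ is the number of them in $[0,\lambda]$. Primes denote the same objects on a second surface $\M'$.

\begin{definition}[Absolute distance]\label{def:abs}
The absolute distance $\Delta(\M,\M')$ is the infimum of $\|\mathbf A\|$ over the bounded symmetric $\mathbf A$ such that
$$U^{-1}\Lap'U=\Lap+\mathbf A$$
for some unitary $U:L^2(\M)\to L^2(\M')$. It is infinite if there is no such $\mathbf A$.
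\end{definition}

The min-max principle gives $|\lambda_k-\lambda_k'|\le\|\mathbf A\|$. Matching the two eigenbases attains this bound, so
\begin{equation}
\Delta(\M,\M')=\sup_k|\lambda_k-\lambda_k'|.
\end{equation}
Weyl's law states that $N(\lambda)\sim S\lambda/4\pi$, where $S$ is the area. Hence the areas agree if $\Delta$ is finite or if $N-N'$ is bounded. A hyperbolic surface of genus $g$ has $S=4\pi(g-1)$, so its mean eigenvalue spacing is $1/(g-1)$.

\subsection{Closed geodesics and trace formulas}

Closed geodesics $\gamma$ are oriented and need not be primitive. We write $\ell_\gamma$ for the length, $\ell_\gamma^\#$ for the primitive length and $\mathbf P_\gamma$ for the linearized Poincar\'e map. In negative curvature, set
$$J_\gamma=|\det(I-\mathbf P_\gamma)|,\qquad w(\ell)=\sum_{\ell_\gamma=\ell}\ell_\gamma^\#J_\gamma^{-1/2},$$
and let $a=w-w'$. On a hyperbolic surface $J_\gamma^{1/2}=2\sinh(\ell_\gamma/2)$.

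Let $\hat\psi(u)=\int\psi(r)e^{-iru}dr$, and call $\psi$ bandlimited if $\hat\psi\in C_c^\infty(\R)$. For real bandlimited $\psi$ and negative curvature, the Duistermaat-Guillemin formula \cite{dg} gives, as $x\to+\infty$,
\begin{multline}\label{eq:dg}
\sum_k\psi(x-\sqrt{\lambda_k})=\frac S{2\pi}\int r\,\psi(x-r)\,dr\\
+\frac1\pi\sum_\ell w(\ell)\,\mathrm{Re}\big(\hat\psi(\ell)e^{i\ell x}\big)+o(1).
\end{multline}
For hyperbolic surfaces of equal area, write $\lambda_k=1/4+r_k^2$. Selberg's formula \cite{buser} gives, for even bandlimited $h$,
\begin{equation}\label{eq:selberg}
\sum_k\big[h(r_k)-h(r_k')\big]=\frac1{2\pi}\sum_\ell a(\ell)\hat h(\ell).
\end{equation}

The (invariant) trace field of a hyperbolic surface is the field $\K_\M\subset\R$ generated by all the numbers $\cosh\ell_\gamma$. It is finitely generated, being a subfield of the field generated by the matrix entries of finitely many generators of the Fuchsian group. We write $\K=\K_\M\K_{\M'}$. If $\ell$ is a length on either surface, then $\K(e^\ell)=\K(\sinh\ell)$ has degree at most two over $\K$. Since $\sinh n\ell/\sinh\ell$ is an integer polynomial in $\cosh\ell$, we also have
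\begin{equation}\label{eq:iterate}
\K(e^{n\ell})=\K(e^\ell),\qquad n\ge1.
\end{equation}

\section{Rigidity under absolute perturbations}\label{sec:main}

\subsection{Small perturbations}

An error of $\epsilon$ amounts to $(g-1)\epsilon$ eigenvalues on average, but eigenvalues may cluster far more densely than the average. Our first result shows that the average bound nevertheless holds at every point of the spectrum.

\begin{theorem}[Small perturbations]\label{thm:small}
Let $\M,\M'$ be hyperbolic surfaces with $\epsilon=\limsup_k|\lambda_k-\lambda_k'|<\infty$. Then they have the same genus $g$ and the same eigenvalues below $1/4$, and
\begin{equation}
|N(\lambda)-N'(\lambda)|\le(g-1)\epsilon\quad\text{for all }\lambda.
\end{equation}
In particular, they are isospectral if $\epsilon<1/(g-1)$.
\end{theorem}

Thus the absolute distance between hyperbolic surfaces of genus $g$ takes no value in $(0,1/(g-1))$. This interval does not depend on the injectivity radius.

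\subsection{Perturbations of arbitrary size}

By Theorem \ref{thm:small}, finite absolute distance implies that $N-N'$ is bounded. The next two theorems need only this consequence.

\begin{theorem}[Exceptional lengths]\label{thm:fields}
Let $\M,\M'$ be hyperbolic surfaces with $N-N'$ bounded. Then the lengths $\ell$ with $w(\ell)\ne w'(\ell)$ give only finitely many distinct fields $\K(e^\ell)$.
\end{theorem}

By \eqref{eq:iterate} and induction on the length, outside these fields the two surfaces have the same number of primitive geodesics of each length. To remove the exceptions we use a genericity condition on the Teichm\"uller space $\T$.

\begin{definition}[Generic surface]\label{def:generic}
A surface $\M\in\T$ is generic if every polynomial relation over $\Q$ among the numbers $\cosh\ell_\gamma(\M)$ holds identically on $\T$.
\end{definition}

Length functions are real analytic, and there are countably many possible relations. The non-generic surfaces therefore form a meagre set of measure zero.

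\begin{theorem}[Generic rigidity]\label{thm:generic}
Let $\M$ be generic and let $\M'$ be any hyperbolic surface. If $\Delta(\M,\M')<\infty$, or more generally if $N-N'$ is bounded, then $\M$ and $\M'$ are isospectral.

Consequently, for $\M$ outside a meagre subset of $\T$ of measure zero, every hyperbolic surface with $\lambda_k'=\lambda_k+O(1)$ is isometric to $\M$.
\end{theorem}

The excluded set does not depend on the error bound, and $\M'$ is not assumed to be generic or close to $\M$.

\subsection{Finiteness and deformations}

The following conclusions need no genericity.

\begin{theorem}[Finiteness and deformations]\label{thm:finite}
(i) For every hyperbolic $\M$ and every $\epsilon<\infty$, there are finitely many isometry classes of hyperbolic $\M'$ with $\Delta(\M,\M')\le\epsilon$.

(ii) Let $\M_t$, $0\le t\le1$, be a smooth family of negatively curved metrics on a surface. If $\Delta(\M_0,\M_t)<\infty$ for each $t$, then all the $\M_t$ are isometric.
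\end{theorem}

In (ii) the distance is not assumed to be continuous or bounded in $t$.

These results delimit the scope of the stability bounds in \cite{wrr}, which require $\|\mathbf A\|\le\alpha$. If $\alpha<1/(g-1)$, those bounds can compare two hyperbolic surfaces only when they are isospectral. For almost every hyperbolic surface, no value of $\alpha$ allows a comparison with a different one. The model does include perturbations such as bounded potentials. Changes of shape need an unbounded term, such as the relative perturbations considered in \cite{wrr2}.

\section{An arithmetic example}\label{sec:example}

We now show that exceptional lengths do occur. Let $\Bq$ be the quaternion algebra over $\Q$ with $\mathbf i^2=-1$, $\mathbf j^2=3$ and $\mathbf k=\mathbf{ij}=-\mathbf{ji}$. It is a division algebra, and $\Bq\otimes\R\cong M_2(\R)$. Consider the orders
\begin{align*}
\Ord&=\Z+12\Z\,\mathbf i+\Z\,\mathbf j+12\Z\,\mathbf k,\\
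\Ord'&=\Z+12\Z\,\mathbf i+3\Z\,\mathbf j+4\Z\,\mathbf k,
\end{align*}
and their groups $\Gamma,\Gamma'\subset SL_2(\R)$ of elements of norm one.

\begin{proposition}\label{prop:example}
The quotients $\M,\M'$ of the hyperbolic plane by $\Gamma,\Gamma'$ are closed hyperbolic surfaces that are not isospectral. They have the same eigenvalues below $1/4$, and $(N-N')(1/4+r^2)$ is periodic in $r>0$ with period $\pi/\log(2+\sqrt3)$. In particular $N-N'$ is bounded.
\end{proposition}

The mechanism behind this example is known. It is the construction of Vign\'eras \cite{vigneras} in a case where selectivity \cite{cf} obstructs isospectrality. The spectral side of this obstruction is studied in \cite{ll,bp}.

The example shows that genericity cannot be dropped from Theorem \ref{thm:generic} under the hypothesis that $N-N'$ is bounded. We do not know whether it can be dropped under the hypothesis $\Delta<\infty$. If $|N-N'|\le m$, then $\lambda_{k-m}\le\lambda_k'\le\lambda_{k+m}$. So either the surface $\M$ above has arbitrarily large eigenvalue gaps, or $\M'$ is a non-isospectral absolute perturbation of it.

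\section{Conclusions}\label{sec:concl}

We have asked which changes of a negatively curved surface are absolute perturbations of its Laplacian. Nontrivial deformations never are. Among hyperbolic surfaces, perturbations below one mean spacing preserve the spectrum, and almost every surface is determined by its eigenvalues up to any bounded error. An arithmetic example shows that an isospectrality theorem for all hyperbolic surfaces and all error bounds would also have to produce arbitrarily large eigenvalue gaps.

\appendices

\section{Proof of Theorem \ref{thm:small}}

Fix an even bandlimited $\kappa\ge0$ with $\int\kappa=1$ and $\hat\kappa$ supported in $[-1,1]$. Put $\kappa_B(r)=B\kappa(Br)$ and define the trigonometric polynomial
\begin{equation}\label{eq:PB}
P_B(x)=\sum_\ell\frac{a(\ell)}{\pi\ell}\,\hat\kappa(\ell/B)\sin\ell x.
\end{equation}

\begin{lemma}\label{lem:bounded}
Let $\M,\M'$ be negatively curved, and let $m<\infty$. Suppose that $\limsup_k|\lambda_k-\lambda_k'|\le4\pi m/S$, or that $|N-N'|\le m$. Then $\|P_B\|_\infty\le m$ for all $B$. Moreover
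\begin{equation}\label{eq:bessel}
\sum J_\gamma^{-1}\le2\pi^2m^2,
\end{equation}
where the sum is over the primitive geodesics of $\M$ whose length is not a length on $\M'$.
\end{lemma}

\begin{proof}
Fix $B$ and $u$. Let $\psi(r)=\int_r^{r+u}\kappa_B$, so that $\hat\psi(\ell)=\hat\kappa(\ell/B)(e^{i\ell u}-1)/(i\ell)$. Write $\rho_k=\sqrt{\lambda_k}$. The areas agree, so \eqref{eq:dg} gives
\begin{multline*}
P_B(x+u)-P_B(x)\\
=\sum_k\big[\psi(x-\rho_k)-\psi(x-\rho_k')\big]+o(1).
\end{multline*}
We claim that the sum is at most $2m+o(1)$ in absolute value. Note that $|\psi'|\le\kappa_B(\cdot+u)+\kappa_B$. Under the second hypothesis the claim follows because the sum equals $\int_0^\infty\psi'(x-\rho)(N-N')(\rho^2)\,d\rho$.

Under the first hypothesis, the terms with $|\rho_k-x|>\sqrt x$ contribute $o(1)$ by rapid decay. For the others,
$$|\rho_k-\rho_k'|\le\frac{2\pi m/S+o(1)}{x}.$$
By \eqref{eq:dg}, unit intervals near $x$ contain $O(x)$ of the $\rho_k$, and $\sum_k|\psi'(x-\rho_k)|\le Sx/\pi+O(1)$. In Taylor's formula the linear terms therefore total at most $2m+o(1)$, and the remainders total $O(1/x)$. This proves the claim.

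A trigonometric polynomial $p$ is almost periodic, so $\sup|p|=\limsup_{x\to\infty}|p(x)|$. Hence $|P_B(x+u)-P_B(x)|\le2m$ for all $x$ and $u$. Since $P_B$ is odd, taking $x=-u/2$ gives $\|P_B\|_\infty\le m$.

Taking the mean of $P_B^2$ and letting $B\to\infty$ gives $\sum_\ell a(\ell)^2/\ell^2\le2\pi^2m^2$. If $w'(\ell)=0$, then $a(\ell)^2/\ell^2$ is at least the sum of $J_\gamma^{-1}$ over the primitive $\gamma$ of length $\ell$. This proves \eqref{eq:bessel}.
\end{proof}

For hyperbolic surfaces, define the odd step function
$$D(r)=\mathrm{sgn}(r)\,(N-N')(1/4+r^2).$$

\begin{lemma}\label{lem:series}
If the surfaces in Lemma \ref{lem:bounded} are hyperbolic, then their eigenvalues below $1/4$ agree, $\|D\|_\infty\le m$, and
\begin{equation}\label{eq:series}
D(r)=\sum_\ell\frac{a(\ell)}{\pi\ell}\sin\ell r
\end{equation}
when both sides are tested against bandlimited functions.
\end{lemma}

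\begin{proof}
Bandlimited functions are dense in $L^1$, and each detects only finitely many terms of the series. By Lemma \ref{lem:bounded}, $P_B$ thus converges weak-$*$ to an odd function $P$ with $\|P\|_\infty\le m$, given by the right side of \eqref{eq:series}. As $\int h'(r)\sin\ell r\,dr=-\ell\hat h(\ell)$ for even $h$, formula \eqref{eq:selberg} becomes
\begin{equation}\label{eq:P}
\sum_k\big[h(r_k)-h(r_k')\big]=-\frac12\int Ph'.
\end{equation}

Take $h(r)=h_0(r)\cos Tr$, with $\hat h_0\in C_c^\infty$ even, nonnegative and nonzero. As $T\to\infty$, the right side is $O(T)$ and the real $r_k,r_k'$ contribute $O(1)$. An eigenvalue $1/4-s^2$ with $s>0$ contributes $h_0(is)\cosh Ts$, where $h_0(is)>0$. These finitely many exponentials must cancel, so the eigenvalues below $1/4$ agree with multiplicity.

The left side of \eqref{eq:P} now equals $-\frac12\int Dh'$ for every even bandlimited $h$. The functions $h'$ are dense among odd Schwartz functions, and $D$ has polynomial growth. Hence $D=P$ almost everywhere.
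\end{proof}

To prove Theorem \ref{thm:small}, note that the areas, and hence the genera, agree. Apply Lemma \ref{lem:series} with $m=(g-1)\epsilon$. The bound on $N-N'$ holds everywhere by right continuity. If $m<1$, this integer-valued function vanishes. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:fields}}

Say that a length $\ell$ of either surface has type $E$ if $\K(e^\ell)=E$.

\emph{Step 1: different types are rationally independent.} Suppose that $\sum_Ev_E=0$, where the sum is finite and $v_E$ is an integer combination of lengths of type $E$. Let $G$ be the Galois group over $\K$ of the compositum of these fields. Let $\chi_E:G\to\{\pm1\}$ be the character whose kernel has fixed field $E$. These characters are distinct, and $\sigma(e^\ell)=e^{\chi_E(\sigma)\ell}$ for $\ell$ of type $E$, including when $E=\K$. Applying $\sigma$ to $\prod_Ee^{v_E}=1$ gives
$$\sum_E\chi_E(\sigma)v_E=0\quad\text{for all }\sigma\in G.$$
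By orthogonality of characters, every $v_E$ is zero.

\emph{Step 2: the norms add.} Let $m=\max|N-N'|$. Let $P_{B,E}$ be the part of \eqref{eq:PB} formed by the lengths of type $E$. Step 1 and Kronecker's theorem give $\sup P_B=\sum_E\sup P_{B,E}$. All these functions are odd, so
$$\sum_E\|P_{B,E}\|_\infty=\|P_B\|_\infty\le m.$$
As in Lemma \ref{lem:series}, $P_{B,E}$ has a weak-$*$ limit $D_E$, whose series is the type $E$ part of \eqref{eq:series}. Lower semicontinuity of the norm gives
\begin{equation}\label{eq:add}
\sum_E\|D_E\|_\infty\le m.
\end{equation}
Thus $\sum_ED_E$ converges in $L^\infty$, and its sum is $D$ by \eqref{eq:series}.

\emph{Step 3: all parts are extremal on one interval.} The odd step function $D$ equals $m$ on some bounded interval $I$ of positive length. By \eqref{eq:add}, this forces $D_E=\|D_E\|_\infty$ almost everywhere on $I$, for every $E$.

Let $\phi=\mathbf 1_I/|I|$ and choose $B$ with $\|\phi-\phi*\kappa_B\|_1\le1/2$. If no length of type $E$ is at most $B$, then $\int D_E\,(\phi*\kappa_B)=0$. Therefore
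$$\|D_E\|_\infty=\int D_E\,(\phi-\phi*\kappa_B)\le\tfrac12\|D_E\|_\infty.$$
So $D_E=0$, and $a(\ell)=0$ for every $\ell$ of type $E$. Only finitely many lengths are at most $B$, so only finitely many types remain. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:generic}}

We need two facts about the variation of lengths. Here $\gamma$ also denotes a free homotopy class.

\begin{lemma}\label{lem:moving}
Consider a smooth path of negatively curved metrics at a fixed time. If $\dot\ell_\gamma\ne0$ for some $\gamma$, then the sum of $J_\gamma^{-1}$ over the primitive $\gamma$ with $\dot\ell_\gamma\ne0$ diverges.
\end{lemma}

\begin{proof}
We use two results of Dilsavor and Marshall Reber \cite[Prop.~4.2, Thm.~1.2]{dmr}. They hold for transitive Anosov flows whose stable and unstable distributions are not jointly integrable, and so for our geodesic flow. Let $\varphi$ and $f$ be H\"older functions.

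(a) If $\varphi$ has pressure $p>0$, then $\sum_{\ell_\gamma\le T}\exp\int_\gamma\varphi\sim e^{pT}/(pT)$, whether the sum is over all closed orbits or over primitive ones.

(b) Weight the closed orbits with $T<\ell_\gamma\le T+1$ by $\exp\int_\gamma\varphi$. If $f$ has a nonzero period, the weighted proportion of these orbits with $\int_\gamma f=0$ tends to zero.

Let $\varphi$ be the geometric potential. It has pressure zero, and $\exp\int_\gamma\varphi=\Lambda_\gamma^{-1}$, where $\Lambda_\gamma>1$ is the expanding eigenvalue of $\mathbf P_\gamma$. By (a) for $\varphi+1$, the total weight in $(T,T+1]$ is comparable to $1/T$, both for all orbits and for primitive orbits.

The numbers $\dot\ell_\gamma$ are the periods of $f(v)=\frac12\dot{\mathbf g}(v,v)$, where $\dot{\mathbf g}$ is the derivative of the metric. By (b), the primitive orbits in $(T,T+1]$ with $\dot\ell_\gamma\ne0$ have weight at least $c/T$ for large $T$. Since $J_\gamma=\Lambda_\gamma+\Lambda_\gamma^{-1}-2\le\Lambda_\gamma$, summing over integer $T$ finishes the proof.
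\end{proof}

Let $i(\cdot,\cdot)$ be the geometric intersection number. Every closed geodesic $\gamma$ has $i(\gamma,c)>0$ for some simple closed geodesic $c$. We recall how $\ell_\gamma$ depends on the Fenchel-Nielsen twist $\tau$ along $c$. Put $z=e^{\tau/2}$ and $q=i(\gamma,c)$. If $q=0$, the length is constant. Otherwise
$$2\cosh(\ell_\gamma/2)=\pm\operatorname{tr}\prod_{j=1}^qA_j\begin{pmatrix}z&0\\0&z^{-1}\end{pmatrix},$$
where the constant matrices $A_j$ relate consecutive lifts of $c$ crossed by a lift of $\gamma$. No entry of $A_j$ is zero, since distinct lifts share no endpoint. Thus $\cosh\ell_\gamma$ is a Laurent polynomial in $z$, and
\begin{equation}\label{eq:twist}
\ell_\gamma=i(\gamma,c)|\tau|+O(1)\quad\text{as }\tau\to\pm\infty.
\end{equation}
In particular no length function is constant on $\T$.

\begin{lemma}\label{lem:rank}
Let $\M$ be generic, and let $\gamma,\eta$ be closed geodesics with $\K_\M(e^{\ell_\gamma})=\K_\M(e^{\ell_\eta})$. Then
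$$i(\eta,c)\,\ell_\gamma=i(\gamma,c)\,\ell_\eta$$
for every simple closed geodesic $c$. Hence the lengths giving any one such field lie in a single progression $L\mathbb N$.
\end{lemma}

\begin{proof}
The hypothesis implies that $s=\sinh\ell_\gamma\sinh\ell_\eta$ lies in $\K_\M$. Write $Fs=G$ at $\M$, where $F,G$ are rational polynomials in the hyperbolic cosines of lengths and $F(\M)\ne0$. By genericity, $F^2s^2=G^2$ on $\T$. By analyticity, $Fs=G$ on $\T$.

Fix $c$, and put $p=i(\eta,c)$ and $q=i(\gamma,c)$. Consider the twist line along $c$ through any point where $F\ne0$. On it, $s$ is a rational function of $z$ whose square is a Laurent polynomial, so $s$ is itself a Laurent polynomial. By the addition formulas, so is $\cosh(p\ell_\gamma-q\ell_\eta)$. This function is bounded for $0<z<\infty$ by \eqref{eq:twist}, so it is constant. If $t_c$ is the twist vector field, we obtain
\begin{equation}\label{eq:prop}
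p\,d\ell_\gamma(t_c)=q\,d\ell_\eta(t_c).
\end{equation}
By continuity this holds on all of $\T$.

It follows that $d\ell_\gamma(t_c)\,d\ell_\eta(t_c)\ge0$ for every $c$; if $pq=0$, one of the factors vanishes. Infinitesimal earthquakes identify the space of measured laminations homeomorphically with each tangent space of $\T$ \cite{kerckhoff}, and weighted simple closed curves are dense among laminations. So the product of the linear forms $d\ell_\gamma$ and $d\ell_\eta$ is nonnegative on every tangent space. They are therefore linearly dependent at every point.

Fix $c$ again. There is nothing to prove if $p=q=0$, so assume by symmetry that $q>0$. The open set where $d\ell_\gamma(t_c)\ne0$ is nonempty by \eqref{eq:twist}. On it, linear dependence and \eqref{eq:prop} give $p\,d\ell_\gamma=q\,d\ell_\eta$. By analyticity, $p\ell_\gamma-q\ell_\eta$ is a constant $C$ on $\T$. Also $p>0$, since $\ell_\eta$ is not constant.

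Suppose that $C\ne0$. The identity
$$\cosh q\ell_\eta=\cosh C\cosh p\ell_\gamma-\sinh C\sinh p\ell_\gamma$$
shows that $e^{p\ell_\gamma}$ and $e^{-p\ell_\gamma}$ are both Laurent polynomials on a twist line. They are then monomials, so $\ell_\gamma$ is affine in $\tau$. This contradicts \eqref{eq:twist}, and hence $C=0$. For the last assertion, fix $\gamma$ and $c$ with $i(\gamma,c)>0$, and take $L=\ell_\gamma/i(\gamma,c)$.
\end{proof}

We now prove the theorem. By Theorem \ref{thm:small} we may assume that $N-N'$ is bounded, so both surfaces have genus $g$.

\emph{Step 1: $\M'$ is generic too.} Suppose that some $\cosh\ell_\gamma(\M)$ is transcendental over $\K_{\M'}$. Then there is a derivation $\partial$ of the field $\R$ that vanishes on $\K_{\M'}$ but not on this number. Apply it entrywise to the Fuchsian group of $\M$. The map $\gamma\mapsto(\partial\gamma)\gamma^{-1}$ is a cocycle with values in $\mathfrak{sl}_2(\R)$. The first cohomology with these coefficients is the tangent space of $\T$ at $\M$ \cite{goldman}. We thus get a tangent vector $\xi$ with
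$$d(\cosh\ell_\gamma)(\xi)=\partial(\cosh\ell_\gamma)\quad\text{for all }\gamma.$$
Whenever $d\ell_\gamma(\xi)\ne0$, the number $\cosh\ell_\gamma$ is outside $\K_{\M'}$, so $\ell_\gamma$ is not a length on $\M'$. Lemma \ref{lem:moving}, for a path tangent to $\xi$, contradicts \eqref{eq:bessel}.

Hence the transcendence degree of $\K_{\M'}$ is at least that of $\K_\M$. The functions $\cosh\ell_\gamma$ on $\T$ generate an integral domain over $\Q$, whose fraction field is isomorphic to $\K_\M$ by genericity. Its quotient by a nonzero prime ideal has smaller transcendence degree. So evaluation at $\M'$ is injective, which means that $\M'$ is generic.

\emph{Step 2: finitely many progressions.} Let $\mathbb F$ be the compositum of $\K$ and the fields in Theorem \ref{thm:fields}. It is finitely generated, so it contains only finitely many extensions of degree at most two of $\K_\M$ or of $\K_{\M'}$. By Lemma \ref{lem:rank}, the lengths $\ell$ on either surface with $e^\ell\in\mathbb F$ lie in a finite union
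$$L_1\mathbb N\cup\dots\cup L_J\mathbb N.$$
After merging progressions, we may assume that the $L_j$ are pairwise incommensurable. This union contains the support of $a$.

Suppose that $a\ne0$, say on $L_1\mathbb N$, and define
$$f(n)=2\sinh(nL_1/2)\,a(nL_1)/L_1,\qquad n\ge1.$$
If $f(n)\ne0$, it is a signed sum of numbers $\ell_\gamma^\#/L_1$ with $\ell_\gamma=nL_1$. By \eqref{eq:iterate}, each $e^{\ell_\gamma^\#}$ is in $\mathbb F$, so $\ell_\gamma^\#\in L_1\mathbb N$. Thus every $f(n)$ is an integer.

\emph{Step 3: an algebraic length.} The derivative of $D$ is a locally finite sum of point masses. By \eqref{eq:series}, it equals $\pi^{-1}\sum_\ell a(\ell)\cos\ell r$. For each $j\ge2$, apply to it the difference operator with step $2\pi/L_j$. This removes the frequencies in $L_j\Z$ for $j\ge2$, and multiplies the coefficient of $e^{inL_1r}$ by
$$v(n)=\prod_{j\ge2}\big(e^{2\pi inL_1/L_j}-1\big),$$
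which is nonzero for $n\ge1$. The result is still a locally finite sum of point masses, and it has period $2\pi/L_1$. Computing its Fourier coefficients shows that $u(n)=a(nL_1)v(n)$ is a nonzero finite sum $\sum_kc_k\omega_k^n$ with $|\omega_k|=1$. With $\beta=e^{L_1/2}$,
\begin{equation}\label{eq:quotient}
f(n)v(n)=L_1^{-1}(\beta^n-\beta^{-n})\,u(n).
\end{equation}

The Hadamard quotient theorem \cite{vdp} states that if the quotient of two complex linear recurrence sequences is defined and is an integer for every $n\ge1$, then it is a linear recurrence sequence. So $f$ is one. As it is integer valued, its characteristic roots are algebraic.

The right side of \eqref{eq:quotient} has a characteristic root of modulus $\beta$, and all roots of $v$ have modulus one. So $f$ has a root $\zeta$ with $|\zeta|=\beta$, and $e^{L_1}=\zeta\bar\zeta$ is algebraic. But some $nL_1$ is a length on $\M$ or $\M'$. On a generic surface every $\cosh\ell_\gamma$ is transcendental, because it is not constant on $\T$. This is a contradiction.

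Hence $a=0$, and Lemma \ref{lem:series} gives isospectrality. The last assertion follows from Wolpert's theorem \cite{wolpert}: the points of $\T$ that are isospectral to a non-isometric hyperbolic surface lie in a locally real analytic subset of lower dimension. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:finite}}

(i) All the surfaces $\M'$ have genus $g$. If $\M'$ has a primitive geodesic of length $\ell$ below the systole of $\M$, then \eqref{eq:bessel}, with the roles exchanged, bounds $(2\sinh(\ell/2))^{-2}$. So their systoles are bounded below, and they lie in a compact subset of moduli space by Mumford's theorem \cite{buser}.

Suppose that there are infinitely many. Choose markings and a sequence $\M_n\to\M_\infty$ in $\T$ with $\M_n\ne\M_\infty$. Eigenvalues are continuous on $\T$, so $\Delta(\M_n,\M_\infty)\le2\epsilon$. After passing to a subsequence, the directions from $\M_\infty$ to $\M_n$ in a chart converge to a unit vector $\xi$. Some $d\ell_\gamma(\xi)$ is nonzero, since differentials of lengths span the cotangent space.

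Take any finite set of primitive $\gamma$ with $d\ell_\gamma(\xi)\ne0$. For large $n$, each $\ell_\gamma(\M_n)$ is close to but different from $\ell_\gamma(\M_\infty)$, so it is not a length on $\M_\infty$. Apply \eqref{eq:bessel} to $\M_n$ and $\M_\infty$, and let $n\to\infty$. The sum of $J_\gamma^{-1}$ over our finite set, computed on $\M_\infty$, is at most $8\pi^2(g-1)^2\epsilon^2$. This contradicts Lemma \ref{lem:moving}.

(ii) For a fixed class $\gamma$ and a fixed length $\ell$ on $\M_0$, the times with $\ell_\gamma(t)=\ell$ and $\dot\ell_\gamma(t)\ne0$ are isolated. So, outside a countable set of times, no $\gamma$ with $\dot\ell_\gamma(t)\ne0$ has a length that occurs on $\M_0$. At such a time, \eqref{eq:bessel} and Lemma \ref{lem:moving} force $\dot\ell_\gamma(t)=0$ for all $\gamma$. By continuity this holds at every time. Negatively curved metrics on a surface with the same marked length spectrum are isometric \cite{otal,croke}. \hfill$\blacksquare$

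\section{Proof of Proposition \ref{prop:example}}

We use standard facts on quaternion algebras, including strong approximation, from \cite{voight}. The reduced norm of $x_0+x_1\mathbf i+x_2\mathbf j+x_3\mathbf k$ is $x_0^2+x_1^2-3x_2^2-3x_3^2$, and its trace is $2x_0$.

Elements of $\Gamma$ and $\Gamma'$ satisfy $x_0^2\equiv1\pmod3$, so none is elliptic. Since $\Bq$ is a division algebra, the quotients are closed hyperbolic surfaces. The two orders agree at every prime except $3$. At $3$ they are conjugate by $1+\mathbf i$, which sends $\mathbf j$ to $\mathbf k$ and $\mathbf k$ to $-\mathbf j$, and so normalizes $\Z[\mathbf i,\mathbf j]$. By strong approximation, $\Gamma$ and $\Gamma'$ have the same index in the norm one group of $\Z[\mathbf i,\mathbf j]$. Hence the areas agree. Put $L=2\log(2+\sqrt3)$.

\emph{Step 1: $a(L)\ne0$.} Geodesics of length $L$ correspond to elements of trace $4$, and $2+\mathbf j\in\Gamma$ is one. An element $2+12b\,\mathbf i+3c\,\mathbf j+4d\,\mathbf k$ of $\Gamma'$ would satisfy
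$$(4d-1)(4d+1)=3\big((4b)^2-3c^2\big).$$
Then $3\nmid d$, and we may assume $d>0$. One of the two coprime factors on the left is $\pm5$ modulo $12$. So some prime $p\equiv\pm5\pmod{12}$ divides the left side to an odd power. But $3$ is not a square modulo $p$, so $p$ divides the right side to an even power. Thus $w'(L)=0<w(L)$, and \eqref{eq:selberg} shows that the surfaces are not isospectral.

\emph{Step 2: $a$ is supported in $L\mathbb N$.} Let hats denote finite adelic completions. The group $\Bq^\times$ acts on
$$\mathcal X=(\widehat\Bq^\times/\widehat\Ord^\times)\times\{\pm1\}$$
by left multiplication and by the sign of the norm. The norm form shows that $\nrd\widehat\Ord^\times$ consists of the units congruent to $1$ modulo $12$. By strong approximation, the orbits are the fibres of the map
$$(x,s)\mapsto s\nrd x\in\widehat\Q^\times/(\Q_{>0}\nrd\widehat\Ord^\times)\cong(\Z/12)^\times.$$
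Let $y$ equal $1+\mathbf i$ at the prime $3$ and $1$ elsewhere. The points $(1,1)$ and $(y,1)$ lie over $1$ and $5$, and their stabilizers are $\Gamma$ and $\Gamma'$.

Let $\gamma$ be an element of either group with trace $2\cosh(\ell/2)$, where $\ell>0$ and $\ell\notin L\mathbb N$. The real quadratic field $E=\Q(\gamma)$ is not isomorphic to $\Q(\sqrt3)$, whose positive units are the powers of $2+\sqrt3$. So $E$ is linearly disjoint from the twelfth cyclotomic field, and some prime $p\equiv5\pmod{12}$ splits in $E$. Choose $e\in\widehat E^\times$ with norm $p$ at $p$ and norm $1$ elsewhere. Left multiplication by $e$ maps the orbit over $1$ bijectively to the orbit over $5$, and it commutes with $E^\times$.

By the Skolem-Noether theorem, the conjugacy classes in $\Gamma$ with the trace of $\gamma$ correspond to the $E^\times$-orbits of fixed points of $\gamma$ in $\Bq^\times/\Gamma$. The stabilizer of such a point in $E^\times$ is conjugate to the corresponding centralizer in $\Gamma$, so it determines the primitive length. The same holds for $\Gamma'$. Multiplication by $e$ preserves fixed points and their stabilizers in $E^\times$. Hence $w(\ell)=w'(\ell)$.

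\emph{Step 3: periodicity.} In \eqref{eq:selberg} take $h(r)=h_0(r)\cos Tr$ as in Lemma \ref{lem:series}, with $\hat h_0$ supported in $(-L/2,L/2)$ and $T=(n+\frac12)L$. The right side vanishes by Step 2. Letting $n\to\infty$ shows, as before, that the eigenvalues below $1/4$ agree.

Formula \eqref{eq:selberg} now says that the derivative of $D$ is the tempered distribution $\pi^{-1}\sum_{n\ge1}a(nL)\cos nLr$. It has period $2\pi/L$ and mean zero. So the step function $D$ has period $2\pi/L$, and it is bounded. \hfill$\blacksquare$

\end{document}
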